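\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Multidistributor-farmer games without rationing: a short proof of balancedness under sustainable compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bekolli, Guardiola and Meca introduced multidistributor-farmer games to study cooperation among distributors who buy from one farmer. Their main theorem states that these games are balanced if the farmer's compensation is sustainable and the harvest is not depleted. Their proof uses the second assumption to mean that no distributor has to be rationed. For the theorem in this form, we give a proof consisting of one chain of three inequalities. The contract with the farmer amounts to a constant unit price plus a fixed fee, and every nonnegative division of that fee is stable. The same chain gives the stability of the farmer compensation allocation. We also show that it is not enough to assume merely that optimal orders leave part of the harvest unsold. That condition excludes rationing when net revenues are concave, but in general the core can be empty, even with two distributors.

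\medskip
\noindent\textbf{Key words:} agricultural supply chain, balanced games, core, fixed cost sharing
\end{abstract}

\section{Introduction}

Distributors of an agricultural product can lower their costs by ordering together or by contracting directly with the grower. Such an arrangement lasts only if its profit can be divided so that no group would do better on its own. In the language of cooperative game theory, the associated game must have a nonempty core.

This question has been examined for many kinds of supply chain. Hartman et al.\ (2000) consider inventory centralization, and Nagarajan and So\v{s}i\'c (2008) survey the field. Guardiola et al.\ (2007) study one supplier serving several retailers and find a core element, the altruistic allocation, that leaves all the profit to the retailers. Guardiola et al.\ (2023) extend that model to several suppliers.

The present paper concerns the multidistributor-farmer games (MDF-games) of Bekolli et al.\ (2023). There, a coalition of distributors either buys at a discounted wholesale price, or joins the farmer, buys at cost price and compensates him for the unsold harvest. Theorem 3.4 of that paper states that the game is balanced under two assumptions, sustainable compensation (SC) and no depleting the harvest (NDH). Its proof, the only one we know of, relies on a lemma that compares the profit of each individual distributor across coalitions and order vectors.

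One point about the hypotheses must be made at the outset. Bekolli et al.\ motivate NDH as excluding situations in which some distributor has to cut its order, and their proof uses it in this sense, through their equation (1). We call this property \emph{no rationing} (NR). The inequality by which they define NDH says only that optimal orders add up to less than the harvest. It does not imply NR, and with that literal reading their theorem is false. We therefore prove the theorem under NR, which is exactly their equation (1) for the grand coalition. No concavity or other new assumption is needed.

Our contributions are the following:

\begin{itemize}
\item Under SC and NR, we prove balancedness and the stability of the altruistic allocation by one chain of inequalities between coalition totals, with no auxiliary lemma. The stability theorems for the two allocations that compensate the farmer then take a few lines each.

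\item We show that SC and the literal NDH suffice when net revenues are concave, and we give an example with an empty core when they are not. We also show that, under SC, balancedness survives a bounded loss from rationing, with a bound that is sharp for two distributors.
\end{itemize}

Two ingredients come from Bekolli et al.\ (2023) and are derived again here: the separable form of the contract profit (in the proof of their Lemma 3.1; see also their Proposition 3.3(iv)), and the fact that adding the farmer does not lower a coalition's value (their Proposition 3.3(i)). That every nonnegative division of a common fixed cost is stable is folklore; it is the simplest case of the airport problem of Littlechild and Owen (1973). Our observation is that these facts already give the theorem, so that no comparison of individual profits is required.

Section 2 fixes the game-theoretic notation. Section 3 describes the model and proves the main theorem. Section 4 treats the allocations that compensate the farmer, Section 5 examines the assumption on the harvest, and Section 6 concludes.

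\section{Preliminaries on cooperative games}

A game with transferable utility is a pair $(A,v)$, where $A$ is a finite set of players and $v:2^{A}\to\mathbb{R}$ satisfies $v(\emptyset)=0$. For any vector $z$ indexed by players, we write $z_{S}:=\sum_{i\in S}z_{i}$. The core of the game is
\[
Core(A,v)=\left\{x\in\mathbb{R}^{A}: x_{A}=v(A)\text{ and }x_{S}\geq v(S)\text{ for all }S\subseteq A\right\}.
\]
An allocation with $x_{A}=v(A)$ is called efficient. By the theorem of Bondareva (1963) and Shapley (1967), the balanced games are exactly those with a nonempty core, and we use the word in this sense.

\section{Cooperation among a farmer and several distributors}

We recall the model of Bekolli et al.\ (2023). The distributors form the set $N=\{1,\dots,n\}$, the farmer is player $0$, and $S_{0}:=S\cup\{0\}$ for $S\subseteq N$. An \emph{MDF-situation} consists of:

\begin{itemize}
\item a harvest of $Q>0$ kilograms with total cost $C$, and hence cost price $c:=C/Q$;

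\item a unit purchasing cost $b:[0,Q]\to(0,\infty)$ with $b(Q)>c$;

\item for each $i\in N$, a unit transport cost $t_{i}:[0,\infty)\to(0,\infty)$ and a unit selling price $p_{i}:[0,\infty)\to\mathbb{R}$, with $p_{i}(0)>t_{i}(0)+b(0)$;

\item a compensation $\overline{b}>0$ for each unsold kilogram.
\end{itemize}

The functions $b$, $t_{i}$ and $p_{i}$ are continuous and non-increasing, while $b(q)q$, $t_{i}(q)q$ and $p_{i}(q)q$ are non-decreasing. We write $R_{i}(q):=(p_{i}(q)-t_{i}(q))q$ for the net revenue of distributor $i$, and $\mathbb{Q}^{S}:=\{q\in\mathbb{R}_{+}^{S}:q_{S}\leq Q\}$ for the set of feasible orders of $S$.

\begin{definition}
The MDF-game $(N_{0},v)$ of an MDF-situation has $v(\emptyset)=v(\{0\})=0$ and, for $\emptyset\neq S\subseteq N$,
\begin{align*}
v(S)&:=\max_{q\in\mathbb{Q}^{S}}\Big\{\sum_{i\in S}R_{i}(q_{i})-b(q_{S})\,q_{S}\Big\},\\
v(S_{0})&:=\max_{q\in\mathbb{Q}^{S}}\Big\{\sum_{i\in S}R_{i}(q_{i})-c\,q_{S}-\overline{b}\,(Q-q_{S})\Big\}.
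\end{align*}
\end{definition}

Both maxima exist by continuity and compactness. We fix optimal orders $q^{S}$ and $q^{S_{0}}$, which need not be unique.

A coalition that contracts with the farmer pays $(c-\overline{b})q_{S}+\overline{b}Q$, that is, a constant unit price plus a fixed fee. Accordingly, put
\[
F:=\overline{b}\,Q,\qquad f_{i}(q):=R_{i}(q)-(c-\overline{b})\,q,\qquad m_{i}:=\max_{0\leq q\leq Q}f_{i}(q),
\]
so that
\begin{equation}
v(S_{0})=\max_{q\in\mathbb{Q}^{S}}\sum_{i\in S}f_{i}(q_{i})-F\qquad(\emptyset\neq S\subseteq N).\label{fee}
\end{equation}
The two assumptions are as follows.

\begin{description}
\item[(SC)] Sustainable compensation: $c\,q_{S}^{S}+\overline{b}\,(Q-q_{S}^{S})\leq b(q_{S}^{S})\,q_{S}^{S}$ for all $\emptyset\neq S\subseteq N$.

\item[(NR)] No rationing: some $q\in\mathbb{Q}^{N}$ has $f_{i}(q_{i})=m_{i}$ for all $i\in N$.
\end{description}

SC is the condition of Bekolli et al.\ with its denominator cleared. NR says that the orders the distributors would like to place under the contract fit within the harvest.

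The \emph{altruistic allocation} $x^{a}$ gives the farmer $x_{0}^{a}:=0$ and splits the bill of the grand coalition in proportion to orders. With $q=q^{N_{0}}$,
\begin{equation}
x_{i}^{a}:=R_{i}(q_{i})-\frac{q_{i}}{q_{N}}\left(c\,q_{N}+\overline{b}\,(Q-q_{N})\right)=f_{i}(q_{i})-\frac{q_{i}}{q_{N}}\,F\qquad(i\in N).\label{alt}
\end{equation}
Here $q_{N}>0$, because $p_{i}(0)-t_{i}(0)>b(0)>c$ makes $f_{i}$ positive at small positive orders, whereas $f_{i}(0)=0$.

We can now state and prove the main theorem.

\begin{theorem}
\label{main}Let $(N_{0},v)$ be the game of an MDF-situation with SC and NR. For every $w\in\mathbb{R}_{+}^{N}$ with $w_{N}=1$, the allocation
\[
x_{0}:=0,\qquad x_{i}:=m_{i}-w_{i}F\quad(i\in N)
\]
belongs to $Core(N_{0},v)$. In particular, the game is balanced and $x^{a}\in Core(N_{0},v)$.
\end{theorem}

\begin{proof}
For every nonempty $S\subseteq N$,
\begin{equation}
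v(S)\;\leq\;v(S_{0})\;\leq\;m_{S}-F\;\leq\;x_{S}\;=\;x_{S_{0}}.\label{chain}
\end{equation}
The first inequality holds because $S$ can place the order $q^{S}$ under the contract and, by SC, pays no more for it. The second follows from (\ref{fee}) and $f_{i}\leq m_{i}$, and the third from $w_{S}\leq1$. For $S=N$, the second is an equality by NR and the third because $w_{N}=1$, so $x$ is efficient. As $x_{0}=v(\{0\})$, it lies in the core.

Equality in the second step also forces $f_{i}(q_{i}^{N_{0}})=m_{i}$ for all $i\in N$. By (\ref{alt}), $x^{a}$ is therefore the case $w_{i}=q_{i}^{N_{0}}/q_{N}^{N_{0}}$.
\end{proof}

Working with coalition totals also avoids a faulty step. Lemma 3.1(i) of Bekolli et al.\ asserts that $q^{S_{0}}$ maximizes the individual profit $f_{i}(q_{i})-Fq_{i}/q_{S}$ of each $i\in S$ over $\mathbb{Q}^{S}$. This fails whenever $|S|\geq2$ and some harvest is left over, since the profit of a member with $q_{i}>0$ rises when another member orders slightly more.

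\section{Compensating the farmer}

Bekolli et al.\ (2023) modify $x^{a}$ in two ways. In both, each distributor pays the farmer an amount $d_{i}\geq0$, which gives the allocation $y_{0}:=d_{N}$, $y_{i}:=x_{i}^{a}-d_{i}$. Under SC and NR, Theorem \ref{main} shows that $y$ is efficient and that $y_{S_{0}}=x_{S}^{a}+d_{N\setminus S}\geq v(S_{0})$ for all $S\subseteq N$. Hence
\begin{equation}
y\in Core(N_{0},v)\iff x_{S}^{a}-d_{S}\geq v(S)\text{ for all }\emptyset\neq S\subseteq N.\label{test}
\end{equation}

The \emph{farmer compensation allocation} $\sigma$ is obtained by taking $d_{i}$ equal to
\[
\beta_{i}:=\min_{S\subseteq N:\,i\in S}\frac{v(S_{0})-v(S)}{|S|}.
\]
It is characterized by three properties of an allocation $\varphi$.

\begin{description}
\item[(EF)] $\varphi$ is efficient.

\item[(DR)] For each $i\in N$, $x_{i}^{a}-\varphi_{i}=(v(S_{0})-v(S))/|S|$ for some $S\subseteq N$ containing $i$.

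\item[(MD)] $\varphi_{0}\leq\beta_{N}$.
\end{description}

The next result corresponds to their Theorems 4.1 and 4.6. The uniqueness argument is theirs and is included for completeness.

\begin{theorem}
Let $(N_{0},v)$ be the game of an MDF-situation with SC and NR. Then $\sigma\in Core(N_{0},v)$, and $\sigma$ is the only allocation satisfying EF, DR and MD.
\end{theorem}

\begin{proof}
By (\ref{chain}), $\beta_{i}\geq0$ and $x_{S}^{a}\geq v(S_{0})$. By definition, $\beta_{S}\leq v(S_{0})-v(S)$. Subtracting gives the condition in (\ref{test}).

The three properties hold for $\sigma$ by construction. If they hold for $\varphi$, then $d_{i}:=x_{i}^{a}-\varphi_{i}\geq\beta_{i}$ by DR, while $d_{N}=\varphi_{0}\leq\beta_{N}$ by EF and MD. Thus $d=\beta$ and $\varphi=\sigma$.
\end{proof}

For the second modification, let $r(S):=b(q_{S}^{S})q_{S}^{S}$ and $r(S_{0}):=c\,q_{S}^{S_{0}}+\overline{b}(Q-q_{S}^{S_{0}})$ be the farmer's possible revenues, and let $M$ be the largest of them over all $S$. The \emph{minimal proportional compensation allocation} $\theta$ is obtained from $d_{i}=(M-r(N_{0}))\,q_{i}^{N_{0}}/q_{N}^{N_{0}}\geq0$. The following criterion corresponds to their Theorem 5.5.

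\begin{theorem}
Let $(N_{0},v)$ be the game of an MDF-situation with SC and NR, and write $q=q^{N_{0}}$. Then $\theta\in Core(N_{0},v)$ if and only if
\[
\frac{q_{S}}{q_{N}}\,M\leq\sum_{i\in S}R_{i}(q_{i})-v(S)\qquad\text{for all }\emptyset\neq S\subseteq N.
\]
\end{theorem}

\begin{proof}
By (\ref{alt}), $x_{i}^{a}=R_{i}(q_{i})-r(N_{0})\,q_{i}/q_{N}$, so $\theta_{i}=R_{i}(q_{i})-M\,q_{i}/q_{N}$. Now apply (\ref{test}).
\end{proof}

\section{Incentives to cooperate when the harvest is scarce}

Nothing above depends on this section. Its purpose is to compare NR with the condition as it is printed in Bekolli et al.\ (2023).

\begin{description}
\item[(NDH)] No depleting the harvest: $q_{S}^{S}<Q$ and $q_{S}^{S_{0}}<Q$ for all $\emptyset\neq S\subseteq N$.
\end{description}

Their step from NDH to NR is valid when local optima are global.

\begin{proposition}
\label{local}Suppose that, for each $i\in N$, every local maximizer of $f_{i}$ on $[0,Q]$ is a global one, as happens when $R_{i}$ is concave. Then NDH implies NR.
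\end{proposition}

\begin{proof}
Since $q_{N}^{N_{0}}<Q$, a small change of one coordinate within $[0,Q]$ keeps the order feasible. Each $q_{i}^{N_{0}}$ is therefore a local, and hence global, maximizer of $f_{i}$.
\end{proof}

In general, however, a rationed distributor may retreat to a lower local maximum and leave part of the harvest unsold. The core can then be empty.

\begin{example}
\label{empty}\upshape Take two distributors, $Q=5$, $C=15$, $\overline{b}=3$, $b\equiv5$ and $t_{1}=t_{2}\equiv1$, so that $c=3$ and $F=15$. For a parameter $a>12$, let $p_{1}=p_{2}=p$, where
\[
p(q)=\begin{cases}
2a, & 0\leq q\leq1,\\
2a/q, & 1\leq q\leq2,\\
a, & 2\leq q\leq3,\\
3a/q, & q\geq3.
\end{cases}
\]
These data form an MDF-situation. Up to the fee $F$, each coalition maximizes $\sum_{i}g(q_{i})$, where $g(q)=p(q)q-kq$, with $k=6$ without the farmer and $k=1$ with him. The function $g$ has slopes $2a-k$, $-k$, $a-k$ and $-k$ on the four intervals, and
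\[
g(2)=2a-2k\;<\;g(1)=2a-k\;<\;g(3)=3a-3k.
\]
Its only maximizer on $[0,5]$ is thus $3$, and its only maximizer on $[0,2]$ is $1$.

A single distributor therefore orders $3$. For the pair, if one order is at most $2$, then $g(q_{1})+g(q_{2})\leq g(1)+g(3)$, with equality only at $(1,3)$ and $(3,1)$. Otherwise both orders lie in $(2,3)$, where $g$ is affine and increasing, and $q_{1}+q_{2}\leq5$ gives $g(q_{1})+g(q_{2})\leq g(2)+g(3)<g(1)+g(3)$. The resulting game is shown in Table \ref{tab}.

\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Coalition & Optimal orders & Value\\ \hline
$\{1\}$, $\{2\}$ & $3$ & $3a-18$\\ \hline
$\{0,1\}$, $\{0,2\}$ & $3$ & $3a-18$\\ \hline
$\{1,2\}$ & $(1,3)$ or $(3,1)$ & $5a-24$\\ \hline
$\{0,1,2\}$ & $(1,3)$ or $(3,1)$ & $5a-19$\\ \hline
\end{tabular}
\caption{The game of Example \ref{empty}\label{tab}}
\end{table}

Every optimal total is $3$ or $4$, so NDH holds. SC holds as well: it reads $15\leq15$ for one distributor and $15\leq20$ for the pair. Yet for every $a>17$,
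\[
v(\{0\})+v(\{1\})+v(\{2\})=6a-36>5a-19=v(N_{0}),
\]
and the core is empty.
\end{example}

The constant pieces, which also occur in the examples of Bekolli et al., are not essential. Adding $\varepsilon/(1+q)$ to $b$, $t_{i}$ and $p_{i}$ makes them strictly decreasing and leaves each $f_{i}$ unchanged. Without the farmer, it changes the values and slopes of the objective by at most $\varepsilon$. For fixed $a>17$ and small $\varepsilon>0$, a single distributor still orders $3$ and the pair's total stays close to $4$. So SC and NDH persist, and the core remains empty.

Rationing destroys stability only when it is costly enough. Let
\[
\Delta:=m_{N}-F-v(N_{0})\geq0
\]
be the profit lost to rationing, so that NR means $\Delta=0$. The next result assumes neither NR nor NDH.

\begin{proposition}
\label{loss}Let $(N_{0},v)$ be the game of an MDF-situation with SC. If $(n-1)\Delta\leq F$, then the game is balanced.
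\end{proposition}

\begin{proof}
The first two inequalities of (\ref{chain}) do not use NR. Put $x_{0}:=0$ and $x_{i}:=m_{i}-(F+\Delta)/n$ for $i\in N$. Then $x_{N}=v(N_{0})\geq v(N)$. For $\emptyset\neq S\subsetneq N$,
\[
x_{S}\geq m_{S}-\frac{n-1}{n}(F+\Delta)\geq m_{S}-F\geq v(S_{0})\geq v(S).
\]
Hence $x\in Core(N_{0},v)$.
\end{proof}

In Example \ref{empty} we have $\Delta=a-2$ and $F=15$, so the core is empty as soon as $\Delta>F$. The bound is therefore sharp for $n=2$.

\section{Concluding Remarks}

Under sustainable compensation and no rationing, finding a stable allocation of an MDF-game reduces to dividing the fixed fee $\overline{b}Q$. Distributors who leave the grand coalition can do no better than contract with the farmer and pay the whole fee, whereas by staying they pay only a share of it. This yields balancedness and the stability of the altruistic and farmer compensation allocations. The absence of rationing cannot be replaced by the mere presence of unsold harvest, although the replacement is valid for concave net revenues.

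We leave two questions for future work. The first is whether the bound in Proposition \ref{loss} is sharp for three or more distributors. The second is to describe, in terms of prices and costs, exactly which MDF-situations with rationing give balanced games.

\end{document}
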